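# Noise misleads every mirror descent on sparse targets, but not every gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noisy sparse linear problems with isotropic inputs, multiplicative updates and the spindly network reach error $O(\sigma^2\log d/n)$, far below that of any rotation invariant algorithm. We ask whether a geometry that is fixed before seeing the data can keep this rate on all input matrices.

No mirror descent can. For every convex potential, separable or not, and even with the best stopping time, the worst-case error on 2-sparse targets with normalized features is as large as the minimax error over the whole $\ell_1$ ball. This is tight up to a constant factor. In contrast, we construct one smooth reparameterization of a linear neuron on which randomly initialized gradient flow, run for unit time, attains the rate of best subset selection on every input matrix with bounded features. The gap between the two families can be as large as $d/\log d$.

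---

A sparse target can be learned without changing the loss, by changing only the path along which the loss is minimized. Warmuth, Kotłowski, Jones and Amid (2024), called WKJA below, made this precise for a single feature observed on $n=md$ examples with noise of variance $\sigma^2$. Every rotation invariant algorithm has error at least about $\sigma^2/(\sigma^2+m)$. Early stopped multiplicative updates, and gradient descent on the spindly network $w_i=u_iv_i$, have error $O(\sigma^2\log d/n)$.

These upper bounds assume $X^\top X=nI$. For general input matrices, WKJA note a slower rate of order $\sqrt{\log d/n}$ and leave the rest open. They also explain their algorithms through mirror descent, Riemannian descent and reparameterization, which they describe as interchangeable in continuous time.

We determine how far the upper bounds extend, and the answer depends on which description is used. Define
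$$\Psi=\min\left\{\frac{\sigma^2 d}{n},\ \sigma\sqrt{\frac{\log(e+\sigma d/\sqrt n)}{n}}\right\}.$$
For a 2-sparse unit target and normalized features, the best mirror descent has worst-case error $\Theta(\Psi)$ (Theorems 3 and 4). For constant $m$ and $\sigma$ this is the slower rate noted by WKJA, so no mirror map improves it, not even by the logarithm. For $n\ge\sigma^2d^2$ it equals $\sigma^2/m$, the error of plain least squares.

The reason is convexity. A sublevel set of the potential that reaches the sparse targets also contains their convex hull, and this hull can fit the noise. We show that mirror descent must fit the noise before it can reach the target.

A Riemannian metric has no such constraint. We build metrics on $\mathbb R^d$ whose trajectories follow a tree of thin tubes. Near the origin the branching of the tree reads off the data, and the last branch leads to the best sparse fit (Theorem 5). This gives one reparameterization with error $O(\sigma^2k\log d/n)$ on all $k$-sparse unit targets, with no assumption on the covariance (Corollary 6). The construction is an existence proof and not an efficient algorithm.

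#### Additional related work:

The closest lower bound is that of Zhang, Wainwright and Jordan (2017). They prove a rate of $\sigma/\sqrt n$ for least squares with a coordinate-separable penalty, extending the Lasso example of Foygel and Srebro (2011). Their penalty may depend on $X$, and for bad local minima it may be non-convex. Our potential is convex and independent of $X$, but it need not be separable, we cover whole trajectories, and we obtain the logarithm that their bound leaves open. We borrow from these papers the device of two nearly parallel features.

Pathak and Ma (2024) use unequal feature scales against the Lasso, as our Theorem 2 does. Celentano and Montanari (2022) bound general convex penalties for isotropic Gaussian inputs when $n$ and $d$ are proportional. Ghosh et al. (2026) extend the lower bound of WKJA to logistic regression.

The rate $\Psi$ is that of convex aggregation (Tsybakov, 2003). Upper bounds for early stopped mirror descent are given by Vaškevičius, Kanade and Rebeschini (2020) and by Wegel, Kur and Rebeschini (2025). Our Theorem 1 starts from the same standard potential identity.

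It is known that some metrics and reparameterizations do not come from a mirror map (Gunasekar, Woodworth and Srebro, 2021; Li et al., 2022). We know of no earlier proof that this changes the attainable statistical rate. The idea of making gradient descent carry out another algorithm appears in Abbe et al. (2021), who use discrete steps and auxiliary parameters as memory. In Theorem 5 time is continuous and the $d$ weights are the only state.

## 1. The lower bound method

### 1.1 Mirror descent and problem setup

The labels are $y=Xw^*+\xi$, where $X\in\mathbb R^{n\times d}$, $n\ge d$ and $\xi\sim N(0,\sigma^2I)$. The training loss and the error are
$$L(w)=\tfrac1{2n}\|Xw-y\|^2,\qquad e(w)=\tfrac1n\|X(w-w^*)\|^2 .$$
The features are *bounded* if all columns of $X$ have norm at most $\sqrt n$. They are *normalized* if all columns have norm exactly $\sqrt n$.

Put $s=\sigma/\sqrt n$ and write $X=\sqrt n\,QA$, where $Q$ has orthonormal columns. Then $b=Q^\top y/\sqrt n=Aw^*+\zeta$ with $\zeta\sim N(0,s^2I)$. In terms of the residual $r(w)=b-Aw$,
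$$L(w)=\tfrac12\|r(w)\|^2+\text{const},\qquad e(w)=\|A(w-w^*)\|^2,\qquad \|r(w)\|\ge\|\zeta\|-\sqrt{e(w)}. \tag{1}$$
WKJA use $X=[H;\dots;H]$, with $m$ copies of a square matrix satisfying $H^\top H=dI$. This is the case $A=I$.

A *potential* is a lower semicontinuous convex function $\psi:\mathbb R^d\to[0,\infty]$ that vanishes at $0$ and nowhere else. Its sublevel sets are therefore compact. It may depend on $d,n,\sigma$, but not on the data. A weight vector is *reachable* if it arises in one of three ways.

- **(a) Mirror flow.** It lies on a locally absolutely continuous path with $w_0=0$ and $\theta_t:=-\int_0^t\nabla L(w_\tau)\,d\tau\in\partial\psi(w_t)$.
- **(b) Discrete mirror descent.** It is an iterate of $\theta_{t+1}=\theta_t-\eta_t\nabla L(w_t)\in\partial\psi(w_{t+1})$, started at $\theta_0=w_0=0$. The step sizes $\eta_t>0$ obey the usual descent condition
$$\tfrac{\eta_t}2\|A(w_{t+1}-w_t)\|^2\le\Delta_t:=\psi(w_{t+1})-\psi(w_t)-\langle\theta_t,w_{t+1}-w_t\rangle .$$
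- **(c) Regularization.** It minimizes $L+\lambda\psi$ for some $\lambda>0$.

Case (a) includes the continuous versions of gradient descent, EG$^\pm$ and EGU$^\pm$. It also includes the spindly network (Amid and Warmuth, 2020): started at $u=\alpha\mathbf 1$, $v=0$, it has $w=\frac{\alpha^2}2\sinh(2\theta)$. Our bounds hold for all reachable points at once, so the stopping time or $\lambda$ may be chosen with knowledge of the target.

### 1.2 Lower bounds for arbitrary potentials

Think of $\psi(w)$ as the cost of $w$. A reachable point fits the data almost as well as any much cheaper point.

**Theorem 1.** *If $w\ne0$ is reachable, then $\psi(w)<\infty$, and for every $u$,*
$$\psi(u)\le\tfrac14\psi(w)\quad\Longrightarrow\quad\|r(w)\|\le2\|r(u)\|.$$

The proof is in Appendix A. To apply the theorem, we choose a target whose good approximations are all expensive. We then combine approximations of the other targets into a cheap vector $u$ that nearly interpolates the noisy labels. A reachable point near the target would have to nearly interpolate them too, and (1) rules this out.

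### 1.3 Lower bound for a single feature

We begin with a full-rank problem in which the target is a single feature of norm $\sqrt n$, as in WKJA. Let $n=md$ and
$$\nu=\sigma/\sqrt m,\qquad \varepsilon=\min\{1,\nu/8\},\qquad \Lambda=16\sqrt d\,(1+2\nu).$$
Let $A_j$ be $\Lambda I$ with column $j$ replaced by $\varepsilon e_j+\sqrt{1-\varepsilon^2}\,e_{j+1}$, with indices taken modulo $d\ge2$.

**Theorem 2.** *For every potential there are an index $j$ and a sign $\chi$ such that, for $X=[H;\dots;H]A_j$ and $w^*=\chi e_j$, with probability at least $1-4e^{-d/128}$ every reachable $w$ has*
$$e(w)>\frac{\varepsilon^2}4\ge\frac1{256}\,\frac{\sigma^2}{\sigma^2+m}.$$

**Proof.** Let $c(i,\chi)=\min\{\psi(v):\|A_i(v-\chi e_i)\|\le\varepsilon/2\}$. Choose $(j,\chi)$ with the largest cost $t$. If $t=\infty$ we are done. Otherwise the convex set $K=\{\psi\le t\}$ contains a feasible $v$ for every pair $(i,\chi')$.

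Write $v_{-i}$ for $v$ with coordinate $i$ set to zero. Row $i$ of $A_i$ gives $|v_i-\chi'|\le\frac12$, and the other rows then give $\|v_{-i}\|\le1/\Lambda$. For any unit vector $x$, choose $(i,\chi')$ with $\chi'x_i\ge1/\sqrt d$. Then
$$\langle x,v\rangle\ge\frac1{2\sqrt d}-\frac1\Lambda\ge\frac1{4\sqrt d}.$$
Hence $K$ contains the ball of radius $1/(4\sqrt d)$ around $0$.

With the stated probability, standard tail bounds give $\frac34\nu\le\|\zeta\|\le2\nu$ and $|\zeta_j|\le\nu/8$. The vector $u=b_{-j}/\Lambda$ then satisfies $4u\in K$, so $\psi(u)\le t/4$. Its residual has norm $|b_j|\le\nu/4$.

A reachable $w$ with $e(w)\le\varepsilon^2/4$ would be nonzero and have $\psi(w)\ge t$. Theorem 1 would give $\|r(w)\|\le\nu/2$, whereas (1) gives $\|r(w)\|\ge\frac34\nu-\frac1{16}\nu$. ∎

The same proof works when column $j$ is $\varepsilon e_j$, so that $X=[H;\dots;H]\,\mathrm{Diag}(p)$. Thus the robustness of EGU$^\pm$ to anisotropy, which WKJA observe in two dimensions, does not hold in general.

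### 1.4 Lower bound for normalized features

Theorem 2 uses features of very different scales, and its hard problem depends on the potential. The next theorem removes both defects and gives the exact rate.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds for $d\ge C$, $n\ge\max\{d,C\sigma^2\log d\}$ and $k\in\{1,2\}$. There is a distribution over pairs $(X,w^*)$ in which $w^*$ is a $k$-sparse unit vector, and the features are bounded if $k=1$ and normalized if $k=2$. For every potential, with probability at least $0.9$ over $(X,w^*,\xi)$, every reachable $w$ has*
$$e(w)\ge c\,\Psi .$$

The distribution does not depend on the potential, so choosing the potential at random does not help.

**Proof sketch** (full proof in Appendix B). The irrelevant features are random vectors in dimension $D\asymp\Psi/s^2$. Now $A$ has a large kernel, so a good approximation of a target can be far from it in weight space, and the ball argument above fails. We work with Gaussian width instead.

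Let $K$ be a sublevel set that solves the random problem with constant probability. Gordon's inequality turns these solutions into vectors that correlate with a Gaussian vector $g$. We average those whose targets lie on the largest coordinates of $g$, which gains a factor $\sqrt{\log(d/D)}$. It follows that $K$ has large width near the origin. The converse of Gordon's inequality then produces a cheap vector that fits the noise.

## 2. Upper bounds

### 2.1 Upper bound for mirror descent

The rate $\Psi$ is attained on the whole $\ell_1$ ball. This is known in essence (Tsybakov, 2003; Wegel et al., 2025). Appendix C gives a short proof for completeness.

**Theorem 4.** *Let $d,n,\sigma$ be as in Theorem 3. If the features are bounded and $\|w^*\|_1\le2$, then with probability at least $0.99$, continuous EG$^\pm$ with total weight $2$ has error $O(\Psi)$ at time $4\log(2d)/s^2$.*

So in the worst case, mirror descent gains nothing from sparsity beyond a bound on the $\ell_1$ norm.

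### 2.2 Upper bound for Riemannian descent

Given a smooth field $\Gamma(w)$ of positive definite matrices on $\mathbb R^d$, Riemannian descent is the flow
$$\dot w=-\Gamma(w)^{-1}\nabla L(w),\qquad w_0=0. \tag{2}$$
Smooth mirror flow is the case $\Gamma=\nabla^2\psi$. Without this restriction, the flow can minimize the loss over a non-convex set. Call $\mathcal S$ *star-shaped* if it contains the segment $[0,w]$ whenever it contains $w$.

**Theorem 5.** *Let $d\ge3$, let $\mathcal S$ be a nonempty compact star-shaped subset of the unit ball, and let $R,\eta,\delta>0$. There is a distribution over finitely many smooth metrics $\Gamma$ with the following property. For every training set with $\|X^\top X/n\|\le R$ and $\|X^\top y/n\|\le R$, with probability at least $1-\delta$ over $\Gamma$, the flow (2) at time $1$ satisfies*
$$\operatorname{dist}(w_1,\mathcal S)\le\eta\qquad\text{and}\qquad L(w_1)\le\min_{\mathcal S}L+\eta .$$

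**Proof sketch** (full proof in Appendix D). If the weights can move only along a short bar, they slide to its lower end. This records the sign of one directional derivative in their position. We attach a new bar at each end and repeat.

The resulting binary tree reads the direction of the gradient at several points near the origin. These directions determine the loss up to scale, apart from a harmless rank-one case. To each leaf we attach a long segment that passes near the best point of $\mathcal S$. The metric makes motion fast along the tree and slow in all other directions. Randomness is used only to avoid bars on which the loss is nearly flat.

### 2.3 Upper bound for a reparameterized neuron

**Corollary 6.** *For all $d\ge3$ and all $k,n,\sigma,\delta$, there are a smooth map $g:\mathbb R^N\to\mathbb R^d$ and a finitely supported distribution of initial parameters $z_0$, with $g(z_0)=0$, such that the following holds. For every $X$ with bounded features and every $k$-sparse $w^*$ with $\|w^*\|\le1$, the gradient flow $\dot z=-\nabla_zL(g(z))$ satisfies, with probability at least $1-\delta$,*
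$$e(g(z_1))=O\!\left(\frac{\sigma^2\,(k\log d+\log(1/\delta))}{n}\right).$$

The implied constant is universal. The proof is in Appendix E. On the distribution of Theorem 3 with $n\ge\sigma^2d^2$, this neuron beats every mirror descent by a factor of order $d/\log d$.

## 3. Open problems

Our tree has exponentially many branches. For $k=2$, best subset selection takes polynomial time, so there is no evident computational obstacle to a simpler construction. Is there a small network, built from sums and products like the spindly network, whose gradient flow beats $\Psi$ on all normalized inputs? By Theorem 3, its flow cannot be a mirror flow started at zero.

Our lower bounds do not cover momentum, stochastic gradients, nonzero starting weights, or steps that violate the descent condition. It would be useful to know which of these suffice to escape the bound.

## Appendix A. Proof of Theorem 1

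In each of the three cases we find a vector $V$ and a number $M$ with
$$A^\top V\in\partial\psi(w),\qquad \psi(w)=M-\langle V,r(w)\rangle,\qquad \|V\|\,\|r(w)\|\le M. \tag{3}$$
These imply $0<\psi(w)\le2M$. The subgradient inequality gives
$$\psi(u)\ge\psi(w)+\langle V,r(w)-r(u)\rangle=M-\langle V,r(u)\rangle. \tag{4}$$
If $\psi(u)\le\psi(w)/4\le M/2$, then $M/2\le\|V\|\,\|r(u)\|$. Multiplying by $\|r(w)\|$ and using (3) proves the theorem.

It remains to establish (3). Write $r_t=r(w_t)$.

**Mirror flow.** Since $\partial\psi$ is monotone, $\frac{d}{dt}\frac12\|r_t\|^2=-\langle\dot\theta_t,\dot w_t\rangle\le0$ almost everywhere. For $\tau<\tau'$, the increment $\psi(w_{\tau'})-\psi(w_\tau)$ lies between $\langle\theta_\tau,w_{\tau'}-w_\tau\rangle$ and $\langle\theta_{\tau'},w_{\tau'}-w_\tau\rangle$. Summing over fine partitions and integrating by parts gives
$$\psi(w_t)=\int_0^t\langle\theta_\tau,\dot w_\tau\rangle\,d\tau=\int_0^t\langle A^\top r_\tau,w_t-w_\tau\rangle\,d\tau=\int_0^t\langle r_\tau,r_\tau-r_t\rangle\,d\tau .$$
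Take $V=\int_0^tr_\tau\,d\tau$ and $M=\int_0^t\|r_\tau\|^2d\tau$. The last part of (3) holds because $\|r_t\|\le\|r_\tau\|$.

**Discrete mirror descent.** The step condition and convexity give
$$\tfrac{\eta_t}2\|r_t-r_{t+1}\|^2\le\Delta_t\le\langle\theta_{t+1}-\theta_t,w_{t+1}-w_t\rangle=\eta_t\langle r_t,r_t-r_{t+1}\rangle .$$
This implies $\|r_{t+1}\|\le\|r_t\|$. Summation by parts gives
$$\psi(w_T)=\sum_{t<T}\big(\eta_t\langle r_t,r_{t+1}-r_T\rangle+\Delta_t\big).$$
Take $V=\sum_{t<T}\eta_tr_t$ and $M=\sum_{t<T}(\eta_t\langle r_t,r_{t+1}\rangle+\Delta_t)$. By the step condition,
$$M\ge\sum_{t<T}\tfrac{\eta_t}2\big(\|r_t\|^2+\|r_{t+1}\|^2\big)\ge\|V\|\,\|r_T\| .$$

**Regularization.** Take $V=r(w)/\lambda$ and $M=\psi(w)+\|r(w)\|^2/\lambda$. ∎

## Appendix B. Proof of Theorem 3

We use the following case of the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). Let $G\in\mathbb R^{D\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^D$ have independent standard Gaussian entries. For a nonempty compact $T\subset\mathbb R^p$, put
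$$\phi=\min_{x\in T}\big(\|h\|\|x\|-\langle g,x\rangle\big)_+ .$$
Then for every $a$,
$$P\big(\min_{T}\|Gx\|<a\big)\le2P(\phi\le a). \tag{5}$$
If $T$ is also convex, then
$$P\big(\min_T\|Gx\|>a\big)\le2P(\phi\ge a). \tag{6}$$

**Parameters.** Fix $\eta=10^{-4}$, then a small constant $c_1$, and then a large constant $C$. Set
$$D=\lfloor c_1\Psi/s^2\rfloor,\qquad \lambda=\sqrt{\log(d/D)},\qquad \nu=s\sqrt D,\qquad \varepsilon=\nu/32,\qquad \rho=200\nu .$$
With $x=ds$,
$$\frac dD\ge\frac1{c_1}\max\Big\{1,\frac{x}{\sqrt{\log(e+x)}}\Big\}\ge\frac{\sqrt{e+x}}{2c_1},\qquad sD\le c_1\sqrt{\log(e+x)} .$$
So for small $c_1$, the ratio $d/D$ is as large as we wish and $sD\le\sqrt2c_1\lambda$. In particular we may assume
$$\lambda/2>202\,sD+5/4. \tag{7}$$

For large $C$, the ratio $D/\log d$ is as large as we wish. Indeed, if $s\le d^{-1/2}$ then $\Psi/s^2\ge\sqrt d$. Otherwise $\Psi/s^2\ge\min\{d,\sqrt{C/2}\,\log d\}$. Also $\nu\le1$ for large $C$. Call an event *likely* if it fails with probability at most $10^{-5}$ once $C$ is large.

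**The distribution.** Take $N=\lfloor d/k\rfloor$ disjoint blocks of coordinates:

- For $k=1$, let $I_i=\{i\}$ and $a_i=e_i$.
- For $k=2$, let $I_i=\{2i-1,2i\}$ and $a_i=(e_{2i-1}-e_{2i})/\sqrt2$.

Write $w=w_{I_i}+w_{-i}$ for the parts of $w$ inside and outside block $i$. Draw a block $j$ and a sign $\chi$ uniformly, and set $w^*=\chi a_j$.

Let $F\in\mathbb R^{D\times d}$ be a standard Gaussian matrix with columns $f_l$, and put $\gamma=\sqrt{(1-\eta^2)/D}$. The matrix $A$ has $D+3\le n$ rows. For $l\notin I_j$, its column $l$ is the unit vector
$$(\gamma f_l,\ \pi_l,\ 0,\ 0),\qquad \pi_l=\pm\sqrt{1-\gamma^2\|f_l\|^2},$$
with independent uniform signs. The columns in $I_j$ vanish except in the last two rows, where they form the matrix
$$B=\begin{pmatrix}0\\ \varepsilon\end{pmatrix}\quad(k=1),\qquad B=\begin{pmatrix}\sqrt{1-\varepsilon^2}&\sqrt{1-\varepsilon^2}\\ \varepsilon&-\varepsilon\end{pmatrix}\quad(k=2).$$
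The singular values of $B$ lie in $[\varepsilon,\sqrt2]$, and $\|Aw^*\|\le\sqrt2\varepsilon$.

It is likely that $|\|f_l\|^2/D-1|\le\eta^2$ for all $l$. Then each $\pi_l$ is defined and $\pi_l^2\le2\eta^2$. If this event fails, use any $A$ with unit columns. Finally set $X=\sqrt n\,QA$ for a fixed $Q$.

**The sublevel set.** If $e(w)\le(\varepsilon/4)^2$, then the last two rows and the first $D$ rows of $A$ give
$$\|w_{I_j}-\chi a_j\|\le\tfrac14,\qquad\|Fw_{-j}\|\le sD. \tag{8}$$
Let $\kappa=\kappa(j,\chi,F)$ be the minimum of $\psi$ subject to (8), and let
$$t=\inf\{t':P(\kappa\le t')\ge1/20\}.$$
Then $P(\kappa<t)\le1/20$. If $t=\infty$ the theorem follows, because reachable points have finite cost. Otherwise $P(\kappa\le t)\ge1/20$.

Put $K=\{\psi\le t\}$. This is a compact convex set that contains $0$ and is not random. Define
$$K_\rho=\{u\in K:\|u\|\le\rho\},\qquad W(g)=\max_{u\in K_\rho}\langle g,u\rangle .$$

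**Step 1: the width satisfies $\mathbb EW\ge(1-2\eta)\rho\sqrt D$.** Let $E_{i,\chi}$ be the event that some $v\in K$ satisfies
$$\|v_{I_i}-\chi a_i\|\le\tfrac14,\qquad\langle g,v_{-i}\rangle\ge\|h\|\,\|v_{-i}\|-2sD .$$
By (5) and $P(\kappa\le t)\ge1/20$, the average of $P(E_{i,\chi})$ over all $2N$ pairs is at least $1/40$.

The event $E_{i,\chi}$ does not involve $g_{I_i}$. It is therefore independent of
$$E'_{i,\chi}=\big\{\chi\langle g,a_i\rangle\ge\max(\lambda,\|g_{I_i}\|/2)\big\}.$$
The probability $q$ of $E'_{i,\chi}$ is at least $\frac12P(N(0,1)\ge\lambda)\ge\sqrt{D/d}\,/(12\lambda)$. Since $d/D$ is large, $Nq\ge40D$.

Let $Z$ count the pairs for which both events hold. Then $\mathbb EZ\ge Nq/20\ge2D$. The events $E'_{i,+}$ and $E'_{i,-}$ are disjoint, so $Z$ is at most a $\mathrm{Bin}(N,2q)$ variable, and $\mathbb EZ^2\le5(Nq)^2$. The Paley–Zygmund inequality gives $P(Z\ge D)\ge1/8000$.

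Suppose the claim fails, and put $\omega=(1-\eta)\sqrt D$. The function $W$ is $\rho$-Lipschitz. By Gaussian concentration, the events $W(g)\le\omega\rho$ and $\|h\|\ge\omega$ are likely. Fix an outcome at which both hold and $Z\ge D$. Shrinking a point of $K$ into $K_\rho$ shows that
$$\langle g,u\rangle\le\omega(\rho+\|u\|)\qquad\text{for all }u\in K. \tag{9}$$

Take witnesses $v^i$ for $D$ of the counted pairs. They belong to distinct blocks. Let $\bar v\in K$ be their average, and let $\ell$ be the average of the norms $\|v^i_{-i}\|$. Each witness satisfies
$$\langle g,v^i_{I_i}\rangle\ge\chi\langle g,a_i\rangle-\|g_{I_i}\|/4\ge\lambda/2 .$$
The parts $v^i_{I_i}$ are orthogonal and have norm at most $5/4$. Hence
$$\langle g,\bar v\rangle\ge\lambda/2+\omega\ell-2sD,\qquad\|\bar v\|\le\ell+\frac5{4\sqrt D}.$$
When these are inserted in (9), the terms $\omega\ell$ cancel. What remains is $\lambda/2\le202sD+5/4$, which contradicts (7).

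**Step 2: a cheap vector fits the noise.** Split $\zeta=(\zeta',\zeta'')\in\mathbb R^D\times\mathbb R^3$. For fixed $j$, consider $G=[F,\ \zeta'/s]$ and the compact convex set
$$T=\{(u_{-j},-4s/\gamma):u\in K_\rho,\ \|u_{I_j}\|\le\eta\rho\}.$$
Note that $4s/\gamma\le5\nu$. Write the Gaussian vector in (6) as $(g,g_0)$, and let $u^\circ$ attain $W(g)$. The following events are likely over $(g,g_0,h,j)$:

- $W(g)\ge(1-3\eta)\rho\sqrt D$, by Step 1 and concentration.
- $\|h\|\le(1+\eta)\sqrt D$ and $\|(g_{I_j},g_0)\|\le\eta\sqrt D$.
- $\|u^\circ_{I_j}\|\le\eta\rho$, since this fails for at most $\eta^{-2}$ of the $N$ blocks.

On these events, the point $x\in T$ built from $u^\circ$ satisfies
$$\|x\|\le\sqrt{\rho^2+25\nu^2}\le\rho+\nu/16,\qquad\langle(g,g_0),x\rangle\ge(1-4\eta)\rho\sqrt D .$$
Therefore $\phi\le\sqrt D\,(5\eta\rho+(1+\eta)\nu/16)<\nu\sqrt D/4$. Apply (6) and average over $j$. With probability at least $0.999$ there is a $u\in K_\rho$ with
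$$\|u_{I_j}\|\le\eta\rho,\qquad\|\gamma Fu_{-j}-4\zeta'\|\le\nu/4 .$$

Choose the shortest such $u$. It does not depend on the signs of the $\pi_l$. So $\sum_{l\notin I_j}\pi_lu_l$ has conditional second moment at most $2\eta^2\rho^2$. By Chebyshev's inequality, its absolute value is at most $\nu/4$ with probability at least $0.98$. It is also likely that $\|\zeta''\|\le\nu/16$ and $\|\zeta\|\ge0.9\nu$. On these events,
$$\|r(u/4)\|\le\frac\nu{16}+\frac\nu{16}+\frac\nu{16}+\sqrt2\varepsilon+\frac{\sqrt2\eta\rho}4<\frac\nu4,\qquad\psi(u/4)\le\frac t4 .$$

**Conclusion.** With probability at least $0.9$, all of these events hold and $\kappa\ge t$. A reachable $w$ with $e(w)\le(\varepsilon/4)^2$ would satisfy (8), so $w\neq0$ and $\psi(w)\ge t$. Theorem 1 would give $\|r(w)\|\le\nu/2$, whereas (1) gives $\|r(w)\|\ge0.9\nu-\nu/128$. Hence every reachable point has $e(w)>s^2D/128^2\ge c\Psi$. ∎

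## Appendix C. Upper bound for EG$^\pm$: proof of Theorem 4

For $p\le d$, let $Z_p$ be the largest norm of a projection of $\zeta$ onto the span of $p$ columns of $A$. Gaussian concentration and a union bound give, with probability at least $1-\delta$,
$$Z_p^2=O\big(s^2(p\log(ed/p)+\log(1/\delta))\big). \tag{10}$$

EG$^\pm$ is the mirror flow whose potential is conjugate to $2\log(\frac1d\sum_i\cosh\theta_i)$. It satisfies $\|w_t\|_1\le2$ and $\psi(w^*)\le2\log(2d)$. By (4),
$$\psi(w^*)\ge\int_0^t\langle r_\tau,r_\tau-\zeta\rangle\,d\tau\ge\tfrac t2\big(\|r_t\|^2-\|\zeta\|^2\big).$$
Put $v=w_t-w^*$ and $E=e(w_t)$. At the stated time, this inequality gives $E\le2\langle\zeta,Av\rangle+s^2$.

If $ds\le1$, the bound $\langle\zeta,Av\rangle\le Z_d\sqrt E$ gives $E=O(s^2d)=O(\Psi)$.

Otherwise we use Maurey's sampling argument. Since $\|v\|_1\le4$, there is a random vector with mean $v$ and values in $\{0,\pm4e_1,\dots,\pm4e_d\}$. Let $v'$ be the average of $p$ independent copies. Then
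$$\langle\zeta,Av\rangle=\mathbb E\langle\zeta,Av'\rangle\le Z_p\,\mathbb E\|Av'\|\le Z_p\sqrt{E+16/p}.$$
Hence $E\le4Z_p^2+16/p+2s^2$. Choosing $p=\lceil1/(s\sqrt{\log(e+ds)})\rceil$ and using (10) gives $E=O(\Psi)$. ∎

## Appendix D. Upper bound for Riemannian descent: proof of Theorem 5

Put $\Sigma=X^\top X/n$ and $\mu=X^\top y/n$. Up to a constant,
$$L(w)=\tfrac12w^\top\Sigma w-\mu^\top w,\qquad G(w):=-\nabla L(w)=\mu-\Sigma w .$$
Let $\mathcal K$ be the compact set of *instances* $(\Sigma,\mu)$ with $\Sigma\succeq0$ and $\|\Sigma\|,\|\mu\|\le R$. We may assume $\eta,\delta\le1\le R$. On the ball of radius $2$, every $L$ is $3R$-Lipschitz.

If $\|\mu\|<\eta$, then $L(0)\le\min_{\mathcal S}L+\eta$. The claim about the loss then holds because the loss never increases. Let $\mathcal K_0$ be the compact set of instances with $\|\mu\|\ge\eta$, and put $a=\eta/(20R)$. For these instances, $\|G\|\ge\eta/2$ on the ball of radius $a$.

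### Step 1: gradient directions determine a good segment

Let $M=\binom{d+2}2$. Call points $z_1,\dots,z_M$ *determining* if they lie in the ball of radius $a$ and no nonzero polynomial of degree at most two vanishes on all of them. For such points, define a continuous map on $\mathcal K_0$ by
$$\Phi(\Sigma,\mu)=\big(G(z_i)/\|G(z_i)\|\big)_{i\le M}.$$
We measure the distance between two values of $\Phi$ by the largest distance between their components.

**Lemma 7.** *For determining points there is an $\alpha>0$ with the following property. If $\mathcal J\subset\mathcal K_0$ and $\Phi(\mathcal J)$ has diameter at most $\alpha$, then some $c\in\mathcal S$ satisfies $\min_{[0,c]}L<\min_{\mathcal S}L+\eta/2$ for all instances in $\mathcal J$.*

**Proof.** Suppose $(\Sigma,\mu)$ and $(\Sigma',\mu')$ have the same image. The entries of the wedge product $G(w)\wedge G'(w)$ are polynomials of degree at most two that vanish at every $z_i$. So they vanish identically.

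Setting $w=0$ gives $\mu'=\lambda\mu$. Here $\lambda>0$, because both vectors make a small angle with the common gradient direction at $z_1$. With $\Delta=\Sigma'/\lambda-\Sigma$, we get $(\mu-\Sigma w)\wedge\Delta w=0$ for all $w$. The linear terms and the symmetry of $\Delta$ give $\Delta=\beta\mu\mu^\top$ for some $\beta$. The quadratic terms then show that either $\beta=0$ or $\Sigma$ is a multiple of $\mu\mu^\top$.

Each fiber $\Phi^{-1}(\varphi)$ is thus of one of two kinds.

- All its losses are positive multiples of each other. Let $c_\varphi$ be a common minimizer over $\mathcal S$.
- All its losses are convex functions of the same $\langle\mu,w\rangle$, with negative slope at $0$. Let $c_\varphi$ maximize $\langle\mu,w\rangle$ over $\mathcal S$.

In both cases $[0,c_\varphi]$ contains a minimizer over $\mathcal S$ of every loss in the fiber.

The instances with $\min_{[0,c_\varphi]}L\ge\min_{\mathcal S}L+\eta/2$ form a compact set. The complement $O_\varphi$ of its image under $\Phi$ is open and contains $\varphi$. Take $\alpha$ smaller than a Lebesgue number of the cover $\{O_\varphi\}$ of $\Phi(\mathcal K_0)$. ∎

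### Step 2: a walk that reads the directions

Given vectors $x_1,\dots,x_T$ of total length less than $a$, an instance defines the walk
$$p_0=0,\qquad p_t=p_{t-1}+\chi_tx_t,\qquad\chi_t=\operatorname{sign}\langle G(p_{t-1}),x_t\rangle ,$$
with $\operatorname{sign}0=1$. Call step $t$ *clear* if $|\langle G(p_{t-1}),x_t\rangle|\ge2R\|x_t\|^2$.

For a finite set $V$ of at least $d$ nonzero vectors, let $\gamma(V)$ be the minimum, over unit vectors $g$, of the $d$-th smallest of the numbers $|\langle g,x\rangle|/\|x\|^2$, $x\in V$. Call $V$ a *menu* if $\gamma(V)>4R/\eta$. This is an open condition. If every $d$ vectors of $V$ are linearly independent, then $\gamma(V)>0$, and all sufficiently small multiples of $V$ are menus.

We draw the $x_t$ independently and uniformly from menus $V_t$. The point $p_{t-1}$ is independent of $x_t$. So for each instance in $\mathcal K_0$, step $t$ fails to be clear with probability at most $d/|V_t|$. We use two kinds of steps.

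*Long steps.* Choose $M$ menus of size at least $2Md/\delta$, with all vectors shorter than $a/(2M)$. Choose them so that, for every selection of vectors and signs, the $M$ signed partial sums $z_1,\dots,z_M$ are determining. This excludes only the zeros of finitely many nonzero polynomials. Let $\alpha$ be valid in Lemma 7 for all these finitely many configurations, and put $\beta=\alpha/6$.

*Short steps.* Fix a $\beta$-net of the unit sphere with $J$ points. After each long step insert a batch of $J$ short steps, one for each net point. Each has a menu of size at least $2MJd/\delta$, whose directions are at distance less than $\beta$ from that net point. Scale these menus so that the total length of all short steps is always below $\min\{a/2,\ \beta\eta/(4R)\}$.

For each instance in $\mathcal K_0$, all $T=M(J+1)$ steps are now clear with probability at least $1-\delta$.

During batch $i$, the walk is at distance less than $\beta\eta/(4R)$ from $z_i$. So its gradient direction is within $\beta$ of the direction at $z_i$. We claim that, for fixed $x_1,\dots,x_T$, two instances with the same sign sequence have $\Phi$-values at distance at most $\alpha$.

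Suppose instead that their directions $g,g'$ at some $z_i$ differ by more than $\alpha$. Then $u=(g-g')/\|g-g'\|$ satisfies $\langle g,u\rangle>3\beta$ and $\langle g',u\rangle<-3\beta$. Some step in batch $i$ has direction within $2\beta$ of $u$. The two instances give this step opposite signs, a contradiction.

By Lemma 7, each sign sequence $\chi$ therefore has a point $c(\chi)\in\mathcal S$ with
$$\min_{[0,c(\chi)]}L<\min_{\mathcal S}L+\eta/2 \tag{11}$$
for all instances in $\mathcal K_0$ that produce $\chi$.

All requirements on the menus used in this argument are strict inequalities. So we may perturb the menus slightly while keeping the reference points $z_i$. Since $d\ge3$, we can thereby also ensure the following for every selection:

> $(*)$ For all $t\le t'$, no nontrivial combination of the vectors $x_l$, $l\notin\{t,t'\}$, with coefficients in $\{0,\pm1,\pm2\}$ lies in $\operatorname{span}(x_t,x_{t'})$.

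From now on fix one of the finitely many selections $x_1,\dots,x_T$. We build its metric.

### Step 3: the tree

For $t\le T$, the *bars* of level $t$ are the segments
$$\sum_{l<t}\chi_lx_l+[-1,1]\,x_t,$$
one for each choice of signs. The children of a bar are the two bars centered at its endpoints. By $(*)$, two distinct bars meet only if they are parent and child, and then only at the child's center.

For each full sign sequence $\chi$, attach a *final segment*, of level $T+1$, as a child of its last bar. It runs from $\sum_t\chi_tx_t$ to a point within distance $a$ of $c(\chi)$. Choose these points one at a time so that each new segment meets the earlier segments only at its starting point. This is possible because the excluded choices lie in finitely many two-dimensional planes and $d\ge3$. Since $\mathcal S$ is star-shaped, the whole tree is within distance $a$ of $\mathcal S$.

Choose radii $0=\rho_0<\rho_1<\dots<\rho_{T+1}\le a$. The *tube* $U_S$ of a segment $S$ of level $t$ is its open $\rho_t$-neighborhood. Take the radii so small that:

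1. Two tubes meet only if their segments are parent and child.
2. Such an intersection lies within $\min_t\|x_t\|^2/10$ of the point where the segments meet.
3. $\rho_t\le\|x_t\|/2$ for all $t\le T$.

Let $u_S$ be a unit vector along $S$. Let $\omega_S\ge0$ be a smooth function that is positive exactly on $U_S$. Define
$$P_0(w)=\sum_S\omega_S(w)\,u_Su_S^\top .$$
We first study the degenerate flow $\dot w=P_0(w)G(w)$ with $w_0=0$. Points outside the tubes are equilibria. By uniqueness of solutions, this flow stays in the tubes, and hence within $2a$ of $\mathcal S$, for every instance. Its loss changes at the rate
$$\dot L=-\sum_S\omega_S(w)\,\langle G(w),u_S\rangle^2. \tag{12}$$

### Step 4: the flow follows the walk

Fix an instance in $\mathcal K_0$ whose steps are all clear. Let $S_1,\dots,S_{T+1}$ be the segments selected by its signs, with tubes $U_1,\dots,U_{T+1}$. Put $D_t(w)=\operatorname{dist}(w,S_t)$, which is convex and is differentiable off $S_t$.

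For $t\le T$, orient $S_t$ by $u_t=\chi_tx_t/\|x_t\|$. Clearness and property 3 give
$$\langle G(w),u_t\rangle\ge R\|x_t\|/2\qquad\text{on }U_t. \tag{13}$$
So the term of $P_0$ that belongs to $S_t$ always pushes in the direction $u_t$.

*A parent cannot push the flow out of its child's tube.* Suppose $w\in U_{t-1}$ and $D_t(w)>\rho_{t-1}$. Write $w=q+h$ with $q\in S_{t-1}$ and $\|h\|<\rho_{t-1}$. Moving from $w$ in the direction $u_{t-1}$ leads to $p_{t-1}+h$, where $D_t<\rho_{t-1}$. By convexity,
$$\langle\nabla D_t(w),u_{t-1}\rangle\le0. \tag{14}$$

*The flow passes from each tube to the next.* Let $t\le T$, and suppose that at some time the flow is in $U_{t-1}\cap U_t$. For $t=1$, use the starting point $0$ instead. We show that the flow reaches $U_t\cap U_{t+1}$. Suppose it does not.

By clearness and convexity, the loss at the other endpoint $p_{t-1}-\chi_tx_t$ exceeds $L(p_{t-1})$ by at least $2R\|x_t\|^2$. By property 2 and the Lipschitz bound, the loss on the overlap of $U_t$ with the tube attached there exceeds the current loss. So the flow never visits that overlap. While it is in $U_t$, only the terms of $S_{t-1}$ and $S_t$ act.

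A point $w\in U_t\setminus U_{t+1}$ has $\|w-p_t\|\ge\rho_{t+1}>D_t(w)$. Its nearest point on $S_t$ is therefore not the forward endpoint $p_t$. Hence motion along $u_t$ does not increase $D_t$.

Together with (14), this shows that $D_t$ cannot increase while it exceeds $\rho_{t-1}$. The flow thus stays forever in a compact subset of $U_t$. There, by (12) and (13), the loss decreases at a rate bounded away from zero. This is impossible, so the flow reaches $U_t\cap U_{t+1}$.

*The flow descends the final segment.* By induction the flow reaches $U_T\cap U_{T+1}$. Let $q^*$ minimize $L$ on $S_{T+1}$, and put $\rho=\rho_{T+1}$. Suppose that $L(w)\ge L(q^*)+6R\rho$ at all later times.

For a point $w\in U_{T+1}$ of the flow, write $w=q+h$, where $q$ is the nearest point of $S_{T+1}$. Then $L(q^*+h)\le L(q^*)+3R\rho$, so convexity gives
$$\langle G(w),q^*-q\rangle\ge3R\rho .$$
The term of $S_{T+1}$ therefore pushes along $q^*-q$, and $|\langle G(w),u_{S_{T+1}}\rangle|$ is bounded away from zero. Since $\langle h,q^*-q\rangle\le0$, this motion does not increase $D_{T+1}$. With (14) and (12), we reach the same contradiction as before.

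Every point of $[0,c(\chi)]$ is within distance $a$ of $S_{T+1}$. By (11), at some finite time,
$$L(w)<\min_{\mathcal S}L+\eta/2+3Ra+6R\rho<\min_{\mathcal S}L+\eta. \tag{15}$$

### Step 5: a nondegenerate metric and a common stopping time

Let $P_\epsilon=P_0+\epsilon I$. This field is smooth and bounded. So the flow $\dot w=P_\epsilon G$ exists for all time and depends continuously on the instance and on $\epsilon$.

The instances in $\mathcal K_0$ with only clear steps form a compact set, since each sign sequence imposes closed conditions. For each of them, the bound $L(w)<\min_{\mathcal S}L+\eta$ from (15) persists, at the same time, for nearby instances and small $\epsilon$. Take a finite subcover. Since the loss never increases, there is one time $\tau>0$ at which this bound holds for all these instances and all small $\epsilon$.

By compactness of $\mathcal K$, we can also take $\epsilon>0$ so small that, for every instance, the flow at time $\tau$ is within distance $a$ of the degenerate flow. It is then within $3a\le\eta$ of $\mathcal S$. The metric $\Gamma=(\tau P_\epsilon)^{-1}$ reaches the same point at time $1$. ∎

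## Appendix E. Proof of Corollary 6

**The error bound.** Let $\mathcal S$ be the set of $k$-sparse vectors in the unit ball. Bounded features give $\|\Sigma\|\le d$ and $\mathbb E\|\mu\|^2\le d^2+s^2d$. By Markov's inequality, some $R=R(d,s,\delta)$ satisfies the hypothesis of Theorem 5 with probability at least $1-\delta/3$.

Apply that theorem with failure probability $\delta/3$ and $\eta\le1$. Let $\tilde w\in\mathcal S$ be within distance $\eta$ of $w_1$. Then $L(\tilde w)\le L(w^*)+(1+3R)\eta$. With $p=\min\{2k,d\}$, this gives
$$e(\tilde w)\le2Z_p\sqrt{e(\tilde w)}+2(1+3R)\eta .$$
Hence
$$e(w_1)\le2e(\tilde w)+2d\eta^2\le8Z_p^2+8(1+3R)\eta+2d\eta^2 .$$
Choose $\eta$ so that the last two terms sum to at most $s^2$, and apply (10) with $\delta/3$.

**The reparameterization.** We use Nash's embedding theorem, as Li et al. (2022) do for mirror maps. For each of the finitely many metrics $\Gamma$, it gives a smooth embedding $\iota:\mathbb R^d\to\mathbb R^N$ with $D\iota^\top D\iota=\Gamma$ (Nash, 1956).

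For instances in $\mathcal K$ and times in $[0,1]$, all trajectories lie in one ball. On a tubular neighborhood of the image of a larger ball, let $g$ be the normal projection onto the image followed by $\iota^{-1}$. At points of the image, $Dg=\Gamma^{-1}D\iota^\top$. So $z_t=\iota(w_t)$ satisfies
$$\dot z=-D\iota\,\Gamma^{-1}\nabla L=-Dg^\top\nabla L=-\nabla_zL(g(z)).$$

Translate the finitely many neighborhoods apart in a common $\mathbb R^N$, and join the maps by smooth cutoffs into a single $g$. Draw $z_0=\iota(0)$ according to the distribution of $\Gamma$. Then $g(z_t)=w_t$ for $t\in[0,1]$, which proves the corollary. ∎
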